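\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Loss}{\operatorname{Loss}}

\title{SHDT: Minimax Return Gaps of Stationary Decision Trees\\ Extracted from Tree-Ensemble Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision tree (DT) policies are usually extracted from a reinforcement learning agent by clustering or classifying states according to their action values. We ask how much return the best $L$-leaf tree must lose once its own actions determine the states it sees. We consider deterministic stationary trees in discounted, fully observed problems with effective horizon $H$, a fixed number of actions, and an optimal action-value function that is an average of bounded $K$-leaf trees. The worst-case per-step return gap is
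\[
\Theta\Big(\min\Big\{1,\ \sqrt{\tfrac{\log H}{\log_K L}}+\tfrac{H}{\log_K L}\Big\}\Big),
\]
for both axis-aligned and hyperplane splits. Thus a small gap can require exponentially many leaves in $H$, even when a constant number of leaves gives a small clustering loss under every state distribution. The upper bound is attained by the Self-Hashing Decision Tree (SHDT), which needs no rollouts and no model. On bounded integer features, hyperplane splits reduce the size needed for a fixed gap to a polynomial in $H$ and the dimension, for fixed $K$. For $n$ agents whose critic is a sum of local ensembles, the worst-case gap is $n$ times the rate above. Without this decomposition, even for two agents, no leaf budget turns a small clustering loss into a comparably small return gap.
\end{abstract}

\section{Introduction}

A decision tree (DT) with few leaves can be read, audited and verified, which makes it an attractive replacement for a learned black-box policy. Extraction methods such as VIPER~\cite{viper}, MAVIPER~\cite{maviper} and RGMDT~\cite{rgmdt} fit a tree to the actions or action values of a trained agent. Chen et al.~\cite{rgmdt} raised the quantitative question behind these methods: what return gap can be guaranteed with a budget of $L$ leaves per agent? They treat the leaves as clusters of action-value vectors and state a bound that decays as $1/\sqrt{\log L}$, with no explicit dependence on the horizon.

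Two obstacles stand in the way of such a guarantee. (1) Clustering is done on a fixed distribution, whereas a deployed tree creates its own. The usual remedy, dataset aggregation~\cite{dagger}, is analyzed for convex losses or for mixtures of policies~\cite{lizhang}, and these analyses do not cover a single tree~\cite{viper}. (2) The same tree is used at every step. Its early actions carry information about its splits, and the dynamics can use that information to steer toward states where it is wrong.

In this paper we determine the cost of this feedback for deterministic stationary trees in discounted problems. Suppose the critic is an average of arbitrarily many bounded $K$-leaf trees and the number of actions is fixed. For small $\varepsilon$, the worst-case number of leaves needed for a per-step gap of $\varepsilon$ at effective horizon $H$ is
\[
K^{\Theta\left(\varepsilon^{-2}\log H+\varepsilon^{-1}H\right)},
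\]
while $K^{O(\varepsilon^{-2})}$ leaves give clustering loss $\varepsilon$ on any distribution. \textbf{Our key idea} is to view the environment as making adaptive queries to the tree. For the lower bound, the environment makes small changes that harm the current action and undoes each change to which the tree reacts. For the upper bound, the top half of the tree hashes the state, and each hash value gets its own independent sample of the critic. What the environment learns about one sample is then useful only within distance about $H/\log_K L$ of the state where that sample was first used.

We also treat \textbf{arbitrary critics} and \textbf{multi-agent settings}. For one agent with bounded advantages and a fixed number of actions, raising the number of leaves to the power $O(H)$ converts a small clustering loss into a small return gap, and this exponent is optimal. For decentralized teams the same conversion is impossible at any size, although our rate carries over when the critic is a sum of local ensembles.

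Our \textbf{contributions} are: (1). Matching upper and lower bounds on the return gap in terms of $L$, $K$ and $H$, for tree-ensemble critics and a fixed number of actions (Thm.~\ref{thm:main}). (2). The SHDT construction, which attains the upper bound, and a hyperplane variant that avoids the exponential cost on bounded integer features (Sec.~\ref{sec:shdt}). (3). A reduction from extraction to clustering for arbitrary critics with bounded advantages, and a proof that trees with randomized leaves can still need $2^{\Omega(H^{1/3})}$ leaves (Thm.~\ref{thm:general}). (4). The corresponding tight rate for value-decomposed teams, and an impossibility result for general teams (Thm.~\ref{thm:team}).

\section{Related Work}

\textbf{Return Guarantees for Tree Policies.}
The analysis of VIPER~\cite{viper} assumes a convex loss, and its authors describe the version with trees as a heuristic. RGMDT~\cite{rgmdt} bounds the gap by a clustering cost measured under the visitation distribution of the tree itself. We adopt its question and its view of leaves as clusters. Our lower bound shows that its stated decay in $L$ cannot hold uniformly in the horizon (Remark~\ref{rem:scope}). Recent certificates for rule lists~\cite{prolog} bound the loss of a given student through its disagreement with the teacher. They do not say how large the student must be.

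\textbf{Limits of Imitation and Approximation.}
Forward training~\cite{forward} avoids distribution shift by using a separate classifier at each time step. Li and Zhang~\cite{lizhang} show that online imitation learners confined to the benchmark class can suffer linear regret, and they pass to per-step mixtures. This leaves open whether a somewhat larger single tree would suffice, which is the question answered here. Simchowitz et al.~\cite{pitfalls} prove exponential compounding of statistical error for smooth policies with continuous actions. Our obstruction is representational: it holds with two actions and full knowledge of the model. Outside of control, Vidal and Schiffer~\cite{born} convert ensembles into single trees, and Bressan et al.~\cite{bressan} characterize approximation by shallow trees under every fixed distribution.

\textbf{Adaptive Queries and Borrowed Tools.}
Counting the possible transcripts is standard in adaptive data analysis and robust streaming~\cite{dwork,streaming}. Applied to one sample of the critic, it gives a gap of order $\sqrt{H/\log_K L}$, which SHDT improves. The hash in SHDT is a locality-sensitive hash~\cite{lsh}, and letting the input select the random choices goes back to~\cite{gw}. Thm.~\ref{thm:general}(b) adapts the leave-one-out argument of~\cite{feldman,blanc}. Lower bounds in adaptive data analysis~\cite{steinke} concern a mechanism that holds one fixed sample. They do not directly apply to a tree, which can read different features on different branches. Our probing walk is related to the sensitivity arguments of~\cite{ggr} and to the attack on hashing in~\cite{kms}. We pass from size to depth with a pointer gadget and a random restriction, both familiar in circuit and proof complexity~\cite{kp,bensasson}. The two-agent example builds on the odd-cycle game~\cite{chtw}.

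\section{Preliminaries and Problem Formulation}

A \textbf{Markov decision process} (MDP) is a tuple $\langle S,\mathcal A,P,R,\mu,\gamma\rangle$. It has a finite state space $S\subset\mathbb R^d$, a set $\mathcal A$ of $A\ge2$ actions, transitions $P$, rewards $R$, an initial distribution $\mu$ and a discount factor $\gamma$. The agent observes the whole state. The \textbf{horizon} is $H=1/(1-\gamma)$, and we assume $H\ge2$. The per-step return of a policy and its \textbf{return gap} are
\[
J(\pi)=(1-\gamma)\,\E_\pi\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad \gap(\pi)=J(\pi^*)-J(\pi),
\]
where $\pi^*$ is optimal. We write $V^*$ and $Q^*$ for the optimal value functions, call $Q^*$ the critic, and set $\Delta(s,a)=V^*(s)-Q^*(s,a)$.

A \textbf{decision tree} is a binary tree whose splits are either axis-aligned tests $s_j\ge p$ or hyperplane tests $\langle u,s\rangle\ge p$. Each leaf carries one action, and the same tree is used at all times. In a tree with \textbf{randomized leaves}, each leaf carries a distribution that is sampled afresh at every visit. For a given MDP and type of split, define
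\[
\Gap(L)=\min_{\T}\gap(\T),\qquad
\Loss(L)=\max_{\nu}\min_{\T}\ \E_{s\sim\nu}\,\Delta(s,\T(s)).
\]
Here $\T$ ranges over trees with at most $L$ leaves and $\nu$ over all distributions on $S$. We write $\Gap^{\rm rand}(L)$ when randomized leaves are allowed. We call $\Loss(L)$ the \textbf{clustering loss}. It is the action value lost when all states in a leaf must share one action, under the least favorable fixed distribution.

The critic is a \textbf{$K$-forest} if
\begin{equation}\label{eq:forest}
Q^*(s,a)=b(s)+q(s,a),\qquad q(s,a)=\E_{f\sim\rho}\,f(s,a).
\end{equation}
Here $b$ is arbitrary, and $\rho$ is a finitely supported distribution on regression trees that have at most $K$ leaves and leaf values in $[0,1]^{\mathcal A}$. The number of trees is unrestricted. Note that $\Delta\le1$. Leaf values in $[0,Q_{\max}]$ would multiply all our gaps by $Q_{\max}$. Up to this scaling, the class contains the ensembles used in fitted Q-iteration~\cite{ernst}. With $K=2$ it contains linear critics with bounded $\ell_1$ weight on bounded features, because a bounded number is an average of threshold tests on that number.

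\section{Theoretical Results and Methodology}

Let $\tau$ be an independent random time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$, so that $\E(\tau+1)=H$. We start from the performance difference identity~\cite{kakade}.

\begin{lemma}\label{lem:pd}
(Return Gap Identity.) Every policy satisfies $\gap(\pi)=\E_\pi\,\Delta(s_\tau,a_\tau)$.
\end{lemma}

Indeed, $\E\Delta(s_t,a_t)=\E[V^*(s_t)-R(s_t,a_t)-\gamma V^*(s_{t+1})]$, and the discounted sum telescopes. So the gap and the clustering loss average the same quantity. They differ in whether the distribution may depend on the tree.

\begin{theorem}\label{thm:main}
(Minimax Return Gap.) There are absolute constants $c,C>0$ such that the following holds for all integers $L\ge K\ge2$ and all $H\ge2$. Let $m=\log_KL$.
\begin{enumerate}
\item[(a)] Every MDP with horizon $H$ and a $K$-forest critic has a tree $\T$ with at most $L$ leaves, using only splits of the forest, such that
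\[
\gap(\T)\le C\min\Big\{1,\ \sqrt{\frac{\ln(AH)}{m}}+\frac{H\ln A}{m}\Big\}.
\]
\item[(b)] There is a two-action MDP with horizon $H$ and an axis-aligned $K$-forest critic in which every tree $\T$ with at most $L$ leaves, even with hyperplane splits, has
\[
\gap(\T)\ge c\min\Big\{1,\ \sqrt{\frac{\ln H}{m}}+\frac{H}{m}\Big\}.
\]
This MDP has deterministic transitions, $|R|\le1$, $Q^*\in[0,1]$, and dimension polynomial in $K$, $H$ and $m$. For the bound against axis-aligned trees we may take $S\subseteq\{\pm1\}^d$, and then for $K=2$ each $Q^*(\cdot,a)$ is affine.
\end{enumerate}
\end{theorem}

Duplicating an action extends (b) to every $A\ge2$, so the two bounds match for each fixed $A$.

\textbf{Proof Sketch.} Part (a) comes from the construction in Sec.~\ref{sec:shdt}. Part (b) has two steps. Complete proofs of all results are in the Appendix.

\textit{Step 1: Defeating shallow trees by adaptive queries.}
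A \emph{depth-$w$ rule} is a tree on $\{\pm1\}^N$ that reads at most $w$ coordinates of any input and answers $a\in\{\pm1\}$. A \emph{prober} of length $h$ chooses inputs $x_0,\dots,x_h\in\{\pm1\}^N$. Each is a function of a finite random seed and of the earlier answers. Its \emph{payoff} is $\E(-a_h\bar x_h)_+$, where $\bar x$ is the mean of the coordinates of $x$ and $a_h$ is the answer to $x_h$. The prober thus gains when the last answer opposes a clear majority.

\begin{lemma}\label{lem:probe}
(Probing Lemma.) There is an absolute constant $c_0>0$ such that, for all integers $w\ge1$ and all $H\ge2$, each of the following payoffs is guaranteed by some prober of length at most $H$:
\begin{enumerate}
\item[(a)] $c_0\min\{1,H/w\}$ against all deterministic depth-$w$ rules;
\item[(b)] $c_0\min\{1,\sqrt{(\ln H)/w}\}$ against all deterministic depth-$w$ rules;
\item[(c)] $c_0\min\{1,H^{1/3}/w\}$ against all depth-$w$ rules with randomized leaves, if $H\ge256$.
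\end{enumerate}
In each case $N$ and the length of the seed are polynomial in $w$ and $H$.
\end{lemma}

\textit{Step 2: Turning a prober into a fully observed MDP.}
Three difficulties arise. A hyperplane reads all features at once. A tree with few leaves can be very deep. Finally, the state must contain the memory of the prober, which the tree could use as a clock. We resolve them with three random encodings that stay fixed throughout an episode.

\begin{lemma}\label{lem:embed}
(Embedding Lemma.) Let $L\ge K\ge2$, $H\ge 2$ and $w=\lceil8\log_KL\rceil$. Suppose a prober of length at most $H$ has payoff at least $\beta>0$ against all deterministic depth-$w$ rules. Then there is a two-action MDP with horizon $H$ and an axis-aligned $K$-forest critic in which every hyperplane tree with at most $L$ leaves has gap at least $\beta/128$. The same implication holds when both the rules and the trees have randomized leaves.
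\end{lemma}

The hard instances are easy to cluster.

\begin{corollary}\label{cor:sep}
(Clustering Versus Extraction.) For all $K\ge2$ and $H\ge2$ there is a two-action MDP with horizon $H$ and $\Delta\le 1$ such that, for either type of split,
\[
\Loss\big(K^{\lceil5/\varepsilon^2\rceil}\big)\le\varepsilon\ \text{ for all }\varepsilon>0,
\qquad \Gap(L)\ge c\ \text{ for all }L\le K^{H}.
\]
\end{corollary}

For one agent with bounded advantages and a fixed number of actions, the separation is never worse than this, whatever the form of the critic.

\begin{theorem}\label{thm:general}
(Arbitrary Critics and Randomized Leaves.) Fix a type of split and integers $L_0,k\ge1$.
\begin{enumerate}
\item[(a)] Every MDP with $\Delta\le1$ satisfies $\Gap(L_0^k)\le2A\Loss(L_0)+A(H\ln A+1)/k$.
\item[(b)] Every MDP with $\Delta\le1$ satisfies $\Gap^{\rm rand}(L_0^k)\le\Loss(L_0)+(A+\sqrt{AH})/k$.
\item[(c)] For $H\ge256$, Thm.~\ref{thm:main}(b) holds for trees with randomized leaves, with the lower bound replaced by $c\min\{1,H^{1/3}/m\}$.
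\end{enumerate}
\end{theorem}

\textbf{Proof Sketch.} The minimax theorem gives a distribution on $L_0$-leaf trees that is good on average at every state. We draw $k$ trees from it. Part (a) plays their plurality vote, and part (b) samples from their smoothed vote counts. Part (c) combines Lemma~\ref{lem:probe}(c) with Lemma~\ref{lem:embed}.

Taking $\varepsilon$ to be a small constant in Cor.~\ref{cor:sep} shows that the exponent $k=\Theta(H)$ in (a) is necessary. For randomized leaves our exponents, $H^{1/3}$ and $H^{1/2}$, do not match.

We turn to \textbf{teams}. The state is $s=(o_1,\dots,o_n)$, the reward is shared, and agent $j$ chooses among $A$ actions with a deterministic tree that reads only $o_j$. Now $\Gap(L)$ and $\Loss(L)$ refer to tuples of such trees, each with at most $L$ leaves.

\begin{theorem}\label{thm:team}
(Decentralized Trees.)
\begin{enumerate}
\item[(a)] Consider teams with $Q^*(s,\mathbf a)=b(s)+\sum_{j=1}^nq_j(o_j,a_j)$, as in~\cite{vdn}, where each $q_j$ is an average of $K$-leaf trees as in Eq.~\eqref{eq:forest}. For this class, both gap bounds of Thm.~\ref{thm:main} hold multiplied by $n$.
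\item[(b)] For every odd $M\ge3$, every $H\ge2$ and every $L$, there is a team with two agents, two actions each, $\Delta\le1$, and a decentralized deterministic optimal policy, such that for either type of split
\[
\Loss(M)\le\frac1M,\qquad\Gap(L)\ge\frac{H}{H+4M}.
\]
\end{enumerate}
\end{theorem}

\textbf{Proof Sketch.} In (a), each agent treats the trees of the others as part of its environment. In (b), the agents must two-color an even cycle, but small trees can see only its projection onto an odd cycle. Under a fixed distribution they can put the unavoidable mistake on a light edge. Under the dynamics, the mistake is found and then repeated.

\begin{remark}\label{rem:scope}
In Thm.~\ref{thm:main}(b) the action values are at most $1$, and cosine distances are always at most $2$. Yet the gap is at least $c$ whenever $H\ge\log_2L$. Hence a bound of order $Q_{\max}\sqrt{\epsilon/\log L}$, with $\epsilon$ a cosine distance as in~\cite{rgmdt}, cannot hold with a constant independent of the horizon. Stationarity is essential here. If time is supplied as a feature and $\Delta\le1$, forward training~\cite{forward} reaches gap $\Loss(L_0)+\delta$ with $L_0\lceil H\ln(1/\delta)\rceil$ leaves, for $\delta\in(0,1)$.
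\end{remark}

\section{Constructing Self-Hashing Decision Trees}\label{sec:shdt}

SHDT needs only independent samples from the distribution $\rho$ in Eq.~\eqref{eq:forest}. It has one integer parameter $k\ge1$.

\textbf{Key Generation.} Draw $g_1,\dots,g_k\sim\rho$. The \emph{key} $\kappa(s)\in[K]^k$ lists the leaves that $s$ reaches in these trees. Their leaf values are ignored.

\textbf{One Batch per Key.} For every $\ell\in[K]^k$, draw an independent \emph{batch} $f_{\ell,1},\dots,f_{\ell,k}\sim\rho$. Set
\[
\hat q_\ell(s,a)=\frac1k\sum_{i=1}^kf_{\ell,i}(s,a),\qquad \T(s)=\arg\max_a\ \hat q_{\kappa(s)}(s,a),
\]
with ties broken in a fixed order. To write $\T$ as a tree, stack $g_1,\dots,g_k$, and below each resulting leaf stack the $k$ trees of its batch. This gives at most $K^{2k}$ leaves, and the action is constant on each.

\begin{theorem}\label{thm:shdt}
(Guarantee for SHDT.) In every MDP with a $K$-forest critic,
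\[
\E\,\gap(\T)\le\sqrt{\frac{2\ln(2eAH)}{k}}+\frac{8(2H\ln A+1)}{k}.
\]
\end{theorem}

\textbf{Hashing with Hyperplanes.} The second term arises because distinct nearby states can share a key. On bounded integer features, one random linear form removes it.

\begin{theorem}\label{thm:grid}
(Bounded Integer Features.) Suppose $S\subseteq\{-U,\dots,U\}^d$ for an integer $U\ge1$ and the critic is a $K$-forest. For every $\varepsilon\in(0,1)$ there is a hyperplane tree with gap at most $\varepsilon$ whose number of leaves is at most
\[
3dU\,\lceil2H^2/\varepsilon\rceil\,K^{\lceil8\varepsilon^{-2}\ln(2eAH)\rceil}.
\]
\end{theorem}

For fixed $K$, $A$ and $\varepsilon$, this is polynomial in $d$, $U$ and $H$. Axis-aligned trees can need $2^{\Omega(H)}$ leaves already on binary features. This gives a reason to use hyperplane splits, as RGMDT does, even when the critic is axis-aligned. It also shows that our lower bound against hyperplanes must use features of very large range or precision.

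\section{Conclusion and Future Works}

For tree-ensemble critics and a fixed number of actions, we determined up to constants the worst-case return gap of a deterministic stationary tree. It has a sampling term of order $\sqrt{\log H/\log_KL}$ and a feedback term of order $H/\log_KL$. The second term cannot be seen in the clustering loss, and it makes the necessary size exponential in the horizon. These are worst-case statements about adversarial dynamics, and they are consistent with small trees doing well on common benchmarks. We have not determined the sharp dependence on the number of actions, or the exponent between $H^{1/3}$ and $H^{1/2}$ for randomized leaves. It would also be useful to find checkable conditions on the dynamics under which the feedback term disappears.

\appendix
\section{Theoretical Proofs}

We use two elementary facts. First, if $X\ge0$, $B\ge1$ and $\Pr(X>z)\le Be^{-z}$ for all $z\ge0$, then integrating the tail gives
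\begin{equation}\label{eq:tail}
\E X\le\ln(eB).
\end{equation}
Second, all randomness of an MDP can be drawn in advance as a variable $\omega$ that is independent of the policy. Given $\omega$, the state $s_t$ is a function of $a_0,\dots,a_{t-1}$.

\subsection{Proofs for Thm.~\ref{thm:shdt} and Thm.~\ref{thm:main}(a)}\label{app:upper}

\begin{proof}
Fix $\omega$ and a time $t$. Let $S_t$ be the set of states that some action sequence reaches by time $t$. This set does not depend on the tree, and $|S_t|\le A^{t+1}$. Put
\[
\Lambda_t=2(t+1)\ln A+1,\qquad \mathrm{err}_\ell(s)=\max_a|\hat q_\ell(s,a)-q(s,a)|.
\]
Since $\T$ is greedy for $\hat q_{\kappa(s)}$, we have $\Delta(s,\T(s))\le2\,\mathrm{err}_{\kappa(s)}(s)$.

Let $D(s,s')$ be the probability that $f\sim\rho$ sends $s$ and $s'$ to different leaves. Let $\hat D_\ell(s,s')$ be the fraction of batch $\ell$ that does so. Leaf values lie in $[0,1]$, so
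\begin{equation}\label{eq:lip}
\mathrm{err}_\ell(s')\le\mathrm{err}_\ell(s)+D(s,s')+\hat D_\ell(s,s').
\end{equation}

\textit{Step 1: A batch is accurate where it is first used.}
Call a time $u$ fresh if $\kappa(s_u)$ differs from all earlier keys. Condition on $g_1,\dots,g_k$, and reveal each batch only when its key first occurs. The batches revealed before time $u$ determine $s_u$ and whether $u$ is fresh. If it is, the batch of $\kappa(s_u)$ is still an independent sample from $\rho$. Hoeffding's inequality gives
\[
\Pr\big(u\text{ is fresh and }\mathrm{err}_{\kappa(s_u)}(s_u)>x\big)\le2Ae^{-2kx^2}.
\]
Let $X_t$ be the largest of these errors over fresh times $u\le t$. Applying a union bound and Eq.~\eqref{eq:tail} to $2kX_t^2$, and then Jensen's inequality, we get
\begin{equation}\label{eq:fresh}
2\,\E X_t\le\sqrt{2\ln(2eA(t+1))/k}.
\end{equation}

\textit{Step 2: Reachable states with equal keys are close.}
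A fixed pair has equal keys with probability $(1-D(s,s'))^k\le e^{-kD(s,s')}$. Let $Y_t$ be the largest $D(s,s')$ over pairs in $S_t$ with equal keys. Then $\Pr(kY_t>z)\le|S_t|^2e^{-z}$, so $\E Y_t\le\Lambda_t/k$.

\textit{Step 3: Close states are close for their batch.}
Given the key trees, $k\hat D_{\kappa(s)}(s,s')$ is binomial with parameters $k$ and $D=D(s,s')$. Its exponential has mean $(1+(e-1)D)^k\le e^{2kD}$. Let $W_t$ be the maximum of $(\hat D_{\kappa(s)}(s,s')-2D(s,s'))_+$ over pairs in $S_t$. Markov's inequality and a union bound give $\Pr(kW_t>z)\le|S_t|^2e^{-z}$, so $\E W_t\le\Lambda_t/k$.

\textit{Step 4: Combining the bounds.}
Let $u\le t$ be the first time with $\kappa(s_u)=\kappa(s_t)$. This time is fresh, and Eq.~\eqref{eq:lip} gives $\mathrm{err}_{\kappa(s_t)}(s_t)\le X_t+3Y_t+W_t$. Hence
\[
\E\Delta(s_t,a_t)\le\sqrt{2\ln(2eA(t+1))/k}+8\Lambda_t/k .
\]
The right side is concave in $t$. Averaging over $\omega$ and $t=\tau$ and using Lemma~\ref{lem:pd} proves Thm.~\ref{thm:shdt}.

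For Thm.~\ref{thm:main}(a), every tree has gap at most $1$, which settles the case $m<2$. For $m\ge2$ take $k=\lfloor m/2\rfloor\ge m/4$. Then $K^{2k}\le L$, and some realization of SHDT has gap at most the expectation.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:grid}}

\begin{proof}
Let $Z=\lceil2H^2/\varepsilon\rceil$ and $k=\lceil8\varepsilon^{-2}\ln(2eAH)\rceil$. Draw $u$ uniformly from $[Z]^d$, and use the key $\kappa(s)=\langle u,s\rangle$ in SHDT. The key is an integer of absolute value at most $dUZ$, so a hyperplane tree with at most $3dUZ$ leaves determines it. This gives the stated size.

Take an infinite sequence of independent batches. In the real run, assign the $j$th batch to the $j$th distinct key encountered. This run has the law of the run of our random tree. In an ideal run with the same $\omega$, assign the $j$th batch to the $j$th distinct state. The ideal run is independent of $u$. By Step~1 above, its expected value of $\Delta(s_t,a_t)$ is at most the right side of Eq.~\eqref{eq:fresh}.

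The two runs agree through time $t$ unless two distinct ideal states up to that time have equal keys. A fixed pair of distinct states has equal keys with probability at most $1/Z$: condition on all entries of $u$ except one at which the states differ. Since $\Delta\le1$ and $\E\binom{\tau+1}{2}=\gamma H^2$,
\[
\E\,\gap(\T)\le\sqrt{2\ln(2eAH)/k}+H^2/Z\le\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}

\begin{proof}
\textbf{(a)} Let $N=8w$ and $r=\min\{\lfloor H\rfloor-1,2w\}$. Query a vector $y$ with $4w$ coordinates of each sign, and call the answer $a$. Repeat the following $r$ times. Flip a uniformly random coordinate of $y$ among those equal to $a$, query the resulting vector $y'$, and replace $y$ by $y'$ if the answer is still $a$. The last input is $y$, so the length is $r+1\le H$.

In each round at least $2w$ coordinates can be flipped, and the rule reads at most $w$ coordinates on $y$. Flipping an unread coordinate does not change the leaf. Thus each proposal is accepted with conditional probability at least $1/2$. Each acceptance raises $-a\bar y$ by $1/(4w)$, and the answer on $y$ is always $a$. As $\lfloor H\rfloor-1\ge H/3$, the payoff is at least $r/(8w)\ge\min\{H/(24w),1/4\}$.

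\textbf{(b)} Let $h=\lfloor H\rfloor$, $\eta=\sqrt{\min\{1/2,(\ln h)/(2w)\}}$ and $N=\lceil32h/\eta^2\rceil$. In each of $h$ independent rounds, draw a uniform sign $\sigma$ and query a vector $x$ with independent coordinates of mean $\sigma\eta$. The round succeeds if the answer is $-\sigma$ and $\sigma\bar x\ge\eta/2$. The last input is a successful $x$ if there is one, and is arbitrary otherwise.

We may assume that no path reads a coordinate twice. Let $P_\pm$ be the law of the leaf given $\sigma=\pm1$. A leaf at depth $j$ has $\sqrt{P_+P_-}=2^{-j}(1-\eta^2)^{j/2}$, and the numbers $2^{-j}$ sum to $1$ over the leaves. By Cauchy--Schwarz, with all sums over leaves,
\[
(1-\eta^2)^w\le\Big(\sum\sqrt{P_+P_-}\Big)^2\le2\sum\min\{P_+,P_-\}.
\]
So the answer is $-\sigma$ with probability at least
\[
\tfrac12\sum\min\{P_+,P_-\}\ge\tfrac14e^{-2\eta^2w}\ge\tfrac1{4h}.
\]
By Chebyshev's inequality, $\Pr(\sigma\bar x<\eta/2)\le4/(N\eta^2)\le1/(8h)$. Hence some round succeeds with probability at least $1-e^{-1/8}\ge1/9$. A deterministic rule repeats its answer, so the payoff is at least $\eta/18$. Finally, $\ln h\ge\frac12\ln H$.

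\textbf{(c)} Let $N=8w$, $r=\min\{\lfloor(H/256)^{1/3}\rfloor,2w\}$ and $n_0=128r^2$. Choose a uniform sign $a$, and let $p(x)$ be the probability that the rule answers $a$ on $x$. Start from the balanced vector $y$ of part (a). With probability at least $1/2$ we have $p(y)\ge1/2$, and we condition on such an $a$.

Make $r$ proposals $y'$ as in part (a). For each, query $y$ and $y'$ afresh $n_0$ times each, and accept if the empirical frequencies of $a$ satisfy $\hat p(y')\ge\hat p(y)$. The last input is $y$. The length is $2n_0r=256r^3\le H$.

With conditional probability at least $1/2$ the flipped coordinate is unread. In that case the two frequencies are independent and identically distributed, so the proposal is accepted with probability at least $1/2$. The number $X\le r$ of acceptances therefore has $\E X\ge r/4$.

Let $\xi$ be the error of $\hat p(y')-\hat p(y)$ as an estimate of $p(y')-p(y)$. Then $\E|\xi|\le(2n_0)^{-1/2}=1/(16r)$, and an accepted proposal lowers $p(y)$ by at most $|\xi|$. Let $W$ be the sum of $|\xi|$ over all rounds. At the end $p(y)\ge1/2-W$, and $\E W\le1/16$. The conditional payoff is
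\[
\frac{\E[p(y)X]}{4w}\ge\frac{\E X/2-r\,\E W}{4w}\ge\frac{r}{64w}.
\]
The unconditional payoff is at least half of this, and $r\ge\min\{H^{1/3}/13,2w\}$.

For the seeds in (a) and (c), use one random permutation of $[N]$ per proposal and flip the first eligible coordinate in that order. In (c) the seed also contains $a$. In (b) it lists the pairs $(\sigma,x)$. All have polynomial length.
\end{proof}

\subsection{Proofs for Lemma~\ref{lem:embed}, Thm.~\ref{thm:main}(b) and Cor.~\ref{cor:sep}}

\begin{lemma}\label{lem:gain}
(Random Gains.) Fix a hyperplane tree on $\mathbb R^d$ with at most $L$ leaves. Draw $e_1,\dots,e_d$ independently and uniformly from $[\Gamma]$. With probability at least $1-L(d+1)^2/(2\Gamma)$, every split, restricted to the inputs $(10^{e_j}\sigma_j)_{j\le d}$ with $\sigma\in\{\pm1\}^d$, depends on at most one sign $\sigma_j$.
\end{lemma}

\begin{proof}
For a split $\langle u,s\rangle\ge p$, consider the nonzero terms among $|p|$ and $|u_j|10^{e_j}$, $j\le d$. Any pair of them involves some $e_j$. Given the other exponents, at most one value of $e_j$ puts the ratio of the pair in $[1/3,3]$. By a union bound, with the stated probability this happens for no pair at any split. At each split the largest term then exceeds the sum of the others, so it decides the outcome.
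\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $h\le H$ be the length of the prober. Its \emph{record} at time $t\le h$ consists of $t$, the seed and $a_0,\dots,a_{t-1}$. Encode records injectively as sign strings of a common length that begin with $+1$. Put $Z=\lceil2w(h+1)/\beta\rceil$ and $B=\max\{4,\lfloor K/2\rfloor\}$.

\textit{The states.} A state is built in three layers.
\begin{itemize}
\item The \emph{logical bits} are the $N$ signal bits $x_t$ and a table with $Z$ rows. One row $z$ holds the record, and every other entry of the table is $-1$.
\item Each logical bit has a \emph{register}. It contains $B$ cells of two signs each, and $B$ further signs that encode an address in $[B]$ in one-hot form. The addressed cell holds $(v,v)$, where $v$ is the value of the logical bit. Every other cell holds a decoy $(\zeta,-\zeta)$ with its own sign $\zeta$.
\item Let $\sigma_1,\dots,\sigma_d$ be all the signs of all registers. The state is $(10^{e_j}\sigma_j)_{j\le d}$, with $e_j\in[\Gamma]$ and $\Gamma=L(d+1)^2$.
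\end{itemize}
The initial distribution draws the seed from its law, and draws $z$, the addresses, the decoys and the exponents uniformly. All these choices are independent and never change afterwards. For $t<h$, a transition appends the action to the record and writes the next input of the prober. States with $t=h$ are absorbing. A state determines the record and all the initial choices. This therefore defines a finite, fully observed MDP with deterministic transitions.

\textit{The critic.} For a state with signal bits $x$ and an action $a\in\{\pm1\}$, let
\[
q(s,a)=\tfrac12(1+\theta a\bar x),\qquad R(s,a)=q(s,a)-\gamma\max_{a'}q(s',a').
\]
Here $s'$ is the next state, $\theta=1$ if $K\ge8$, and $\theta=1/4$ if $K<8$. The function $q$ solves the Bellman optimality equation. So $Q^*=q$ and $\Delta(s,a)=\theta(-a\bar x)_+$.

Suppose $K\ge8$. Choose a uniform signal register, find its address with a chain of $B-1$ tests, read a sign $v$ of the addressed cell, and output $(1+av)/2$. These trees have $2B\le K$ leaves, and their average is $q$. Suppose instead $K<8$, so that $B=4$. Choose a uniform sign $v$ among all cells of the signal registers, and output $(1+av)/2$. The decoys cancel, so these two-leaf trees average to $q$. In both cases the critic is an axis-aligned $K$-forest.

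Now fix a hyperplane tree $\T$ with at most $L$ leaves.

\textit{Step 1: Removing hyperplanes.} By Lemma~\ref{lem:gain}, with probability at least $1/2$ over the exponents, $\T$ acts as a tree with at most $L$ leaves that tests single signs. Fix such exponents.

\textit{Step 2: From size to depth.} Each root-to-leaf path is now a conjunction of conditions on signs. Say that it \emph{survives} if all its conditions on addresses and decoys hold. Its \emph{width} is the number of registers whose addressed cell it mentions.

Suppose the path mentions $i\ge1$ distinct cells of some register. A mentioned decoy satisfies its conditions with probability at most $1/2$. So the probability that the mentioned decoys all comply and the addressed cell is not mentioned is at most $2^{-i}\le1/2$. The probability that they all comply and the addressed cell is mentioned is at most $(i/B)2^{-(i-1)}\le1/B$. Registers are independent and $\frac12+\frac B2\cdot\frac1B=1$, so
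\[
\E\big[\mathbf 1\{\text{survives}\}\,(B/2)^{\text{width}}\big]\le1 .
\]
We have $B/2\ge K^{1/4}$, and hence $(B/2)^w\ge L^2\ge2L$. By Markov's inequality and a union bound, with probability at least $1/2$ no surviving path has width $w$ or more. Fix such addresses and decoys. Every assignment of the logical bits follows a surviving path. So $\T$ acts as a tree $\T'$ of depth at most $w$ on the logical bits. The seed and $z$ are independent of $\T'$.

\textit{Step 3: Hiding the record.} Setting the whole table to $-1$ in $\T'$ gives a depth-$w$ rule on the signal bits. Run the prober against this rule. This ideal run has payoff at least $\beta$ and is independent of $z$. Its paths in $\T'$ at times $0,\dots,h$ read at most $w(h+1)$ table entries. With probability at least $1-\beta/2$, none of them is in row $z$. In that case the real run equals the ideal run through time $h$, by induction on time. If the leaves are randomized, use the same coins in both runs. Since $(-a\bar x)_+\le1$, the real run has $\E(-a_h\bar x_h)_+\ge\beta/2$.

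The choices fixed in Steps 1 and 2 have probability at least $1/4$, and $\Delta\ge0$ always. For $t\ge h$ the state is $s_h$, so $\E\Delta(s_t,a_t)\ge\theta\beta/8\ge\beta/32$. Finally, $\Pr(\tau\ge h)\ge(1-1/H)^H\ge1/4$. Lemma~\ref{lem:pd} gives $\gap(\T)\ge\beta/128$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b)]
Since $m\ge1$, we have $w=\lceil8m\rceil\le9m$. Apply Lemma~\ref{lem:embed} to whichever of the probers in Lemma~\ref{lem:probe}(a) and (b) has the larger guarantee. The construction has $|R|\le1$ and $Q^*\in[0,1]$. Its dimension is $3B$ times the number of logical bits, which is polynomial in $K$, $H$ and $m$. Against axis-aligned trees Step~1 is unnecessary, so we may set all $e_j=0$. Then $S\subseteq\{\pm1\}^d$, and for $K=2$ the function $q(\cdot,a)$ is affine.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:sep}]
Apply Thm.~\ref{thm:main}(b) with $L=\lfloor K^H\rfloor$, so that $m\le H$. For the clustering loss, act greedily on a single batch of $k$ trees, which takes at most $K^k$ leaves. Eq.~\eqref{eq:fresh} with $t=0$ bounds the expected value of $\Delta$ at each fixed state by $\sqrt{2\ln(4e)/k}\le\sqrt{5/k}$. Averaging over any $\nu$ gives $\Loss(K^k)\le\sqrt{5/k}$.
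\end{proof}

\subsection{Proof of Thm.~\ref{thm:general}}

\begin{proof}
Let $\varepsilon=\Loss(L_0)$. Trees induce finitely many maps on $S$. By the minimax theorem, there is a random tree $\T_1$ with at most $L_0$ leaves such that $\E\Delta(s,\T_1(s))\le\varepsilon$ for every $s$. Take independent copies $\T_1,\dots,\T_k$, and let $v_a(s)$ count those that choose $a$ at $s$. Stacking them gives a tree with at most $L_0^k$ leaves, and the counts are constant on each leaf. Fix $\omega$ and $t$.

\textbf{(a)} Play an action with the largest count, which is at least $k/A$. Then $\Delta(s,\T(s))\le(A/k)F(s)$, where $F(s)=\sum_i\Delta(s,\T_i(s))$. Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{F(s)}\le e^{2k\varepsilon}$. The state $s_t$ lies in a fixed set of at most $A^t$ states. Markov's inequality, a union bound and Eq.~\eqref{eq:tail} give $\E F(s_t)\le2k\varepsilon+t\ln A+1$. Average over $\omega$ and $t=\tau$, and choose a realization whose gap is at most the mean.

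\textbf{(b)} Let $k'=k+A$, and play $\pi(a\mid s)=(v_a(s)+1)/k'$. Let $\pi_{-i}$ be the same rule formed without $\T_i$, with denominator $k'-1$. Writing $v=v_{\T_i(s)}(s)\ge1$, we compute
\[
\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi_{-i}(\cdot\mid s)\big)
\le\sum_a\frac{\pi(a\mid s)^2}{\pi_{-i}(a\mid s)}-1
=\frac{(k'-1)(k'+1+1/v)}{k'^2}-1\le\frac1{kv}.
\]
The sum of these bounds over $i$ is at most $A/k$.

Let $\mathbf a=(a_0,\dots,a_{t-1})$, and let $\T_{-i}$ denote all trees but the $i$th. The trees are independent, and the law of the actions under $\pi_{-i}$ depends only on $\T_{-i}$. The chain rule for relative entropy therefore bounds the mutual information:
\[
I(\T_i;\mathbf a)\le I(\T_i;\mathbf a\mid\T_{-i})\le\sum_{u<t}\E\,\mathrm{KL}\big(\pi(\cdot\mid s_u)\,\|\,\pi_{-i}(\cdot\mid s_u)\big).
\]
Hence $\sum_iI(\T_i;\mathbf a)\le tA/k$.

The state $s_t$ is a function of $\mathbf a$. If $\T_i$ and $\mathbf a$ were independent, $\Delta(s_t,\T_i(s_t))$ would have mean at most $\varepsilon$. By Pinsker's inequality its true mean is at most $\varepsilon+\sqrt{I(\T_i;\mathbf a)/2}$. The policy $\pi$ follows a uniformly chosen $\T_i$, except with probability $A/k'\le A/k$. By concavity,
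\[
\E\Delta(s_t,a_t)\le\varepsilon+\big(A+\sqrt{tA/2}\big)/k .
\]
Conclude as in (a).

\textbf{(c)} Repeat the proof of Thm.~\ref{thm:main}(b) with the prober of Lemma~\ref{lem:probe}(c).
\end{proof}

\subsection{Proof of Thm.~\ref{thm:team}}

\begin{proof}
\textbf{(a)} Here $\Delta(s,\mathbf a)=\sum_j[\max_aq_j(o_j,a)-q_j(o_j,a_j)]$. Give each agent an independent SHDT. Fix $\omega$ and the trees of all agents except $j$. The observation of agent $j$ at time $t$ is then a function of its own earlier actions. The argument of Appendix~\ref{app:upper} applies unchanged and bounds the expectation of the $j$th summand. Summing over $j$ gives the upper bound.

For the lower bound, let each agent observe and control its own independent copy of the MDP in Thm.~\ref{thm:main}(b), and add the rewards. The critics add, and so do the gaps.

\textbf{(b)} A random observation at position $v\in\mathbb Z_{2M}$ has $d=M+N$ signs. The first $M$ encode $v\bmod M$ in one-hot form. The other $N$ are uniform subject to having product $(-1)^v$. Each sign is multiplied by an independent gain as in Lemma~\ref{lem:gain}.

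To draw a \emph{fresh state}, choose $v$ and $\delta\in\{0,1\}$ uniformly and independently. Give the agents independent observations at positions $v$ and $v+\delta$. The two observations determine $\delta$. Actions are signs. The reward is $1$ if $a_1a_2=(-1)^\delta$, and $0$ otherwise. The initial state is fresh. After reward $1$ the next state is fresh, and after reward $0$ the state does not change.

Agents that play the product of their last $N$ signs always earn $1$. This decentralized policy is optimal, and $\Delta=1-R$.

For $i\in\mathbb Z_M$, let an agent at position $v$ play $(-1)^{r}$, where $r\in\{0,\dots,M-1\}$ and $r\equiv v-i\pmod M$. This takes an axis-aligned tree with $M$ leaves. If both agents do so, they fail only when $\delta=1$ and the position of the first agent is $i-1$ modulo $M$. For uniform $i$, each state fails with probability at most $1/M$. Thus $\Loss(M)\le1/M$.

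Now fix two hyperplane trees with at most $L$ leaves each. Compare the law of an agent's action at position $v$ with its law when the last $N$ signs are uniform without constraint. The latter law depends only on $v\bmod M$. Suppose the gains satisfy the conclusion of Lemma~\ref{lem:gain}. A leaf whose path leaves one of the $N$ signs unread has the same probability under both laws. For any other leaf, the probabilities differ by at most $2^{-N}$. The total variation distance is therefore at most $L2^{-N}+L(d+1)^2/(2\Gamma)$. Choose $N$ and then $\Gamma$ so that this is at most $1/(8M)$.

Given $(v,\delta)$, the two actions are independent. Under the unconstrained laws, the team thus behaves as a mixture of pairs of maps $u_1,u_2:\mathbb Z_M\to\{\pm1\}$. Each pair violates one of the $2M$ equally likely constraints $u_1(i)u_2(i+\delta)=(-1)^\delta$. This is because the left sides multiply to $1$, while the right sides multiply to $(-1)^M=-1$. Hence the trees fail on a fresh state with probability
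\[
p\ge\frac1{2M}-\frac2{8M}=\frac1{4M}.
\]
A failure repeats forever, so the return gap is
\[
\E\big[1-(1-p)^{\tau+1}\big]=\frac{p}{1-\gamma+\gamma p}\ge\frac{Hp}{1+Hp}\ge\frac{H}{H+4M}.\qedhere
\]
\end{proof}

\end{document}
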